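\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\xvh}{\hat{\mathbf{x}}}
\newcommand{\uvh}{\hat{\mathbf{u}}}
\newcommand{\xvt}{\tilde{\mathbf{x}}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
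\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{Recovery guarantees for generative functions\\ via one Gaussian integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed sensing (CS) with a generative function $g:\Uc^k\to\R^n$ estimates a signal by the output of $g$ that best fits its $m$ linear measurements. Suppose that $g$ is Lipschitz and represents the signal with distortion $\delta$. For a Gaussian sensing matrix and Gaussian noise, Peng, Jalali and Yuan bounded the error of this estimate when $m$ is only a constant multiple of $k$. In this paper, a short proof of their theorem is given. A two-dimensional Gaussian integral bounds the probability that a fixed vector fits the measurements almost as well as a good representation of the signal. One union bound then finishes the argument. No lower isometry bound on the sensing matrix is needed, nor any bound on its correlation with the noise. The resulting inequality is also sharper. For $m\geq\eta k$, the factor $\delta^{-2/\eta}$ in the main noise term becomes $\delta^{-1/\eta}$, and two other terms disappear.
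\end{abstract}

\section{Introduction}

\subsection{Problem statement}

In a linear inverse problem, a signal $\xv$ from a compact class $\Qc\subset\R^n$ is observed through $\yv=A\xv+\zv$, where $A\in\R^{m\times n}$ is known and $\zv\in\R^m$ is noise. Compressed sensing (CS) deals with the case $m<n$, where recovery has to rely on a model of $\Qc$. One such model is a generative function (GF) $g:\Uc^k\to\R^n$, $\Uc\subset\R$, whose range passes close to every member of $\Qc$. The decoder of a trained auto-encoder is an example. Given a GF, it is natural to estimate $\xv$ by least squares over its range \cite{bora}.

Since $g$ has $k$ real inputs, one hopes that a number of measurements proportional to $k$ will do, however small the representation error and however large the Lipschitz constant. The main theorem of Peng, Jalali and Yuan \cite[Theorem 1]{pjy} gives an error bound in this regime. What makes the regime delicate is that $A$ need not be close to an isometry on the range of $g$. The proof in \cite{pjy} therefore expands the squared measurement error, and tracks separately how much $A$ can shrink an error vector and how well the image of that vector can align with the noise.

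In this paper we show that the expansion can be skipped. For two fixed candidate signals, the entries of the two residuals form $m$ independent Gaussian pairs. The moment generating function of the difference between the squared residual norms is thus given by a $2\times2$ determinant, which accounts for shrinkage, noise and representation error together. This yields the theorem of \cite{pjy} with a smaller error bound. The only result we quote is the standard upper bound on the norm of a Gaussian matrix, which \cite{pjy} uses as well.

\subsection{Notations}

We use boldface for vectors and calligraphic type for sets and events. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and for the largest singular value of a matrix. The number of elements of a finite set $\Cc$ is $|\Cc|$, and $\ln$ is the natural logarithm.

\subsection{Paper organization}

Section \ref{sec:main} states the error bound and deduces the theorem of \cite{pjy} from it. Section \ref{sec:related} compares the argument with earlier ones. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conclusions} has some closing comments.

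\section{Recovery using GFs}\label{sec:main}

Let $\Qc\subset\R^n$ and $\Uc\subset\R$ be compact, and let $a$ be the diameter of $\Uc$. We measure the quality of a GF as in \cite{pjy}.

\begin{definition}
A GF $g:\Uc^k\to\R^n$ covers $\Qc$ with distortion $\delta$ if each $\xv\in\Qc$ satisfies $\|g(\uv)-\xv\|\leq\delta\sqrt n$ for some $\uv\in\Uc^k$.
\end{definition}

Fix $\xv\in\Qc$ and let $\yv=A\xv+\zv$. The estimate under study is
\begin{align}
\xvh=g(\uvh),\qquad \uvh\in\argmin_{\uv\in\Uc^k}\|\yv-Ag(\uv)\|.\label{eq:ls}
\end{align}
Our standing assumptions are those of \cite{pjy}:
\begin{enumerate}
\item $g$ is $L$-Lipschitz and covers $\Qc$ with distortion $\delta\in(0,1)$;
\item $A\in\R^{m\times n}$ has i.i.d.\ $\Nc(0,\frac1n)$ entries, and $m\leq n$;
\item $\zv$ has i.i.d.\ $\Nc(0,\sigma^2)$ entries, $\sigma\geq0$, and is independent of $A$.
\end{enumerate}
A minimizer in \eqref{eq:ls} exists by compactness. The bounds below hold for all minimizers simultaneously.

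\begin{theorem}\label{thm:main}
Let $\upsilon\in(0,1)$, and define
\[
\rho\triangleq L\delta^{1-\upsilon}\sqrt{\frac km},\qquad
\zeta\triangleq\frac{\ln(16a+1)}{\ln\frac1\delta}.
\]
With probability at least $1-\ex^{-(\upsilon-\zeta)k\ln\frac1\delta}-2\ex^{-2m}$,
\begin{align}
\frac1{\sqrt n}\|\xvh-\xv\|\leq
\delta^{-\frac km}\left(\sqrt{8\sigma\rho}+4\sigma\sqrt{\frac{k\ln\frac1\delta}{m}}+2\delta+3\rho\right).\label{eq:main}
\end{align}
\end{theorem}

Theorem \ref{thm:main} is proved in Section \ref{sec:proofs}. The main theorem of \cite{pjy} follows by comparing terms.

\begin{corollary}[Theorem 1 of \cite{pjy}]\label{cor:pjy}
Let $\eta>2$ and $\upsilon\in(0,1)$ satisfy $\frac12-\frac\upsilon2-\frac1\eta>0$, and let $m\geq\eta k$. With probability larger than
\[
1-\ex^{-(\upsilon-\zeta)k\ln\frac1\delta}-\ex^{-k\ln\frac1\delta}-3\ex^{-0.8m},
\]
where $\zeta=O(1/\ln\frac1\delta)$, we have
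\begin{align}
\frac1{\sqrt n}\|\xvh-\xv\|\leq
\sqrt{6L\sigma}\Big(\frac{2k}m\Big)^{\frac14}\delta^{\frac12-\frac\upsilon2-\frac1\eta}
+4\sigma\delta^{-\frac2\eta}\sqrt{\frac{k\ln\frac1\delta}{m}}+\alpha.\label{eq:pjy}
\end{align}
Here
\[
\alpha\triangleq2\delta^{1-\frac1\eta}+\delta^{\frac12-\frac1\eta}\sqrt{2\sigma}
+3L\delta^{1-\upsilon-\frac1\eta}\sqrt{\frac km}+L\delta^{1-\upsilon}\sqrt{\frac kn},
\]
which is $o(\delta^{\frac12-\frac\upsilon2-\frac1\eta})$ as $\delta\to0$ with $L$ and $\sigma$ fixed.
\end{corollary}

\begin{proof}
In terms of $\rho$, the right side of \eqref{eq:pjy} is
\[
\delta^{-\frac1\eta}\left(\sqrt{6\sqrt2\,\sigma\rho}+4\sigma\delta^{-\frac1\eta}\sqrt{\frac{k\ln\frac1\delta}{m}}+2\delta+3\rho+\sqrt{2\sigma\delta}\right)+\rho\sqrt{\frac mn}.
\]
This is at least the right side of \eqref{eq:main}, because $6\sqrt2>8$ and $\delta^{-1/\eta}\geq\delta^{-k/m}>1$. Also, $2\ex^{-2m}<3\ex^{-0.8m}$. Finally, each exponent of $\delta$ in $\alpha$ exceeds $\frac12-\frac\upsilon2-\frac1\eta$.
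\end{proof}

Since Theorem \ref{thm:main} puts no condition on $m/k$, it also contains the noiseless result of \cite{pjy}.

\begin{corollary}[Corollary 1 of \cite{pjy}]
Let $\sigma=0$, $\eta>1$, $0<\upsilon<1-\frac1\eta$ and $m\geq\eta k$. With probability larger than $1-\ex^{-(\upsilon-\zeta)k\ln\frac1\delta}-\ex^{-0.8m}$,
\[
\frac1{\sqrt n}\|\xvh-\xv\|\leq\frac{3L}{\sqrt\eta}\,\delta^{1-\upsilon-\frac1\eta}+2\delta^{1-\frac1\eta}.
\]
\end{corollary}

\begin{proof}
Use $\sigma=0$ and $k/m\leq1/\eta$ in \eqref{eq:main}, and note that $2\ex^{-2m}<\ex^{-0.8m}$ for $m\geq1$.
\end{proof}

\begin{remark}
The theorem in \cite{pjy} specifies $\zeta$ only through its order, $O(1/\ln\frac1\delta)$. The constant that appears in its proof depends on $\Uc$ and $\eta$, while ours, $\ln(16a+1)$, depends on $\Uc$ alone. Neither constant is always the smaller one.
\end{remark}

\begin{remark}
Corollary \ref{cor:pjy} has the constants printed in the statement of \cite[Theorem 1]{pjy}. The proof in the arXiv version of that paper arrives at slightly less. Its last display has a term of order $(k/m)^{1/4}\delta^{1-\upsilon/2-1/\eta}$ that is not included in $\alpha$, and one of its failure probabilities is bounded only by $\ex^{-0.15m}$. The argument here shows that the statement needs no correction.
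\end{remark}

\section{Related work}\label{sec:related}

The estimate \eqref{eq:ls} was introduced by Bora, Jalal, Price and Dimakis \cite{bora}. They use chaining to establish a restricted eigenvalue condition on the range of $g$, and need a number of measurements of order $k$ times a logarithm involving $L$ and the target accuracy. See \cite{survey} for a survey of the work that followed. Because of the logarithm, this guarantee does not cover the case where $m/k$ stays fixed and $\delta\to0$.

The proof closest to ours is the one in \cite{pjy}, which builds on the analysis of compression-based recovery by Jalali and Maleki \cite{jm}. We keep its first step: the input of $g$ is quantized at a scale of order $\delta^{1-\upsilon}$, and the effect on the residual is bounded through $\|A\|$. From there, \cite{pjy} works with six events. Two of them require union bounds over the quantized range, one for a lower bound on $\|A(\wv-\xv)\|$ and one for an upper bound on $|\langle A(\wv-\xv),\zv\rangle|$. These lead to a quadratic inequality for the error, in which five thresholds are then tuned. In our proof, Lemma \ref{lem:pair} replaces the four events other than the two norm bounds, as well as the quadratic inequality and the tuning. This also explains the sharper noise term. In \cite{pjy}, the largest noise correlation is divided by the smallest squared gain of $A$, which costs a factor $\delta^{-2/\eta}$. Lemma \ref{lem:pair} treats the two effects jointly for each candidate.

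Combining a pairwise error bound with a union bound is a classical method in channel coding. Aeron, Saligrama and Zhao \cite{asz} use it in CS with a rate-distortion codebook, and Rahnama Rad \cite{rad} applies a Chernoff bound to a difference of squared residuals in support recovery. The Gaussian integral we use is also well known. In particular, Barron and Joseph \cite[Sections II and III]{bj} use the moment generating function of a difference of two correlated Gaussian squares to analyze approximate least-squares decoding of superposition codes. In \cite{rad,bj}, a candidate is compared with the true support or codeword. Here the true signal may lie outside the model, so the comparison is with an approximation of it. What we add is a form of the pairwise bound that allows for this and holds for every $\sigma\geq0$, and the observation that it suffices for the theorem of \cite{pjy}.

\section{Proofs}\label{sec:proofs}

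Write $d(\wv)\triangleq\|\wv-\xv\|/\sqrt n$ for $\wv\in\R^n$. Fix a non-random $\xvt\in g(\Uc^k)$ with $d(\xvt)\leq\delta$. The following lemma says that a vector far from $\xv$ is unlikely to fit the measurements almost as well as $\xvt$.

\begin{lemma}[Pairwise comparison]\label{lem:pair}
For fixed $\tau\geq\delta$ and $\wv\neq\xv$, the event
\[
\Bc_{\wv}\triangleq\big\{\|\yv-A\wv\|^2-\|\yv-A\xvt\|^2\leq m(\tau^2-\delta^2)\big\}
\]
satisfies
\[
\Prob(\Bc_{\wv})\leq\left(\frac{4\tau^2+8\sigma^2}{d(\wv)^2+8\sigma^2}\right)^{m/2}.
\]
\end{lemma}

To control the quantization error, we also use the following standard fact \cite[Theorem II.13]{ds}. If $G\in\R^{m\times j}$ has i.i.d.\ $\Nc(0,1)$ entries and $t>0$, then
\begin{align}
\Prob\big(\|G\|>\sqrt m+\sqrt j+t\big)\leq\ex^{-t^2/2}.\label{eq:ds}
\end{align}

\subsection{Proof of Lemma \ref{lem:pair}}

Let $d=d(\wv)$, $d_0=d(\xvt)$ and $c=\frac1n\langle\xv-\wv,\xv-\xvt\rangle$. The two residuals are $A(\xv-\wv)+\zv$ and $A(\xv-\xvt)+\zv$. Their entries form $m$ independent copies of a centered Gaussian pair $(X,Y)$ with covariance matrix
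\[
\Sigma=\begin{pmatrix}\sigma^2+d^2&\sigma^2+c\\ \sigma^2+c&\sigma^2+d_0^2\end{pmatrix}.
\]
Since $2|c|\leq d^2+d_0^2$ and $d_0\leq\delta\leq\tau$,
\begin{align}
\det\Sigma=d^2d_0^2-c^2+\sigma^2(d^2+d_0^2-2c)\leq d^2\delta^2+2\sigma^2(d^2+\tau^2).\label{eq:det}
\end{align}

Define $\lambda>0$ by $\lambda(\tau^2+2\sigma^2)=\frac12$. We may take $X=\pv^T\xiv$ and $Y=\qv^T\xiv$, where $\pv,\qv$ are the columns of $\Sigma^{1/2}$ and $\xiv\sim\Nc(0,I_2)$. Let $M=\lambda(\pv\pv^T-\qv\qv^T)$. The matrix $I_2+M$ is positive definite, because $\lambda\|\qv\|^2=\lambda(\sigma^2+d_0^2)\leq\frac12$. Hence
\[
\E\ex^{-\frac\lambda2(X^2-Y^2)}=\frac1{2\pi}\int_{\R^2}\ex^{-\frac12\xiv^T(I_2+M)\xiv}\,\mathrm{d}\xiv=D^{-1/2},
\]
where
\[
D\triangleq\det(I_2+M)=1+\tr M+\det M=1+\lambda(d^2-d_0^2)-\lambda^2\det\Sigma.
\]
By independence and Markov's inequality,
\begin{align}
\Prob(\Bc_{\wv})\leq\big(\ex^{-\lambda(\tau^2-\delta^2)}D\big)^{-m/2}.\label{eq:markov}
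\end{align}

From \eqref{eq:det} and $d_0\leq\delta$ we get $D\geq(1+\lambda d^2)(1-\lambda\delta^2)-2\lambda^2\sigma^2(d^2+\tau^2)$. The factor $\ex^{-\lambda(\tau^2-\delta^2)}$ is at most one, and its product with $1-\lambda\delta^2$ is at least $1-\lambda\tau^2$, since $(1-t)\ex^t$ decreases for $t\geq0$. Therefore,
\begin{align*}
\ex^{-\lambda(\tau^2-\delta^2)}D
&\geq(1+\lambda d^2)(1-\lambda\tau^2)-2\lambda^2\sigma^2(d^2+\tau^2)\\
&=1+\tfrac12\lambda d^2-\lambda\tau^2(1+2\lambda\sigma^2)\\
&\geq1+\tfrac12\lambda d^2-2\lambda\tau^2
=\frac{d^2+8\sigma^2}{4\tau^2+8\sigma^2},
\end{align*}
where the last two lines use only the definition of $\lambda$. Substituting this in \eqref{eq:markov} proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $h=\delta^{1-\upsilon}/16$. Cover $\Uc$ by $\lfloor a/h\rfloor+1$ intervals of length $h$, and form a set $\Vc$ by taking one point of $\Uc$ from each interval that meets $\Uc$. Then $|\Vc|\leq(16a+1)\delta^{\upsilon-1}=\delta^{\upsilon-\zeta-1}$. Every point of $g(\Uc^k)$ is within distance $Lh\sqrt k=\rho\sqrt m/16$ of the finite set $\Cc\triangleq g(\Vc^k)$.

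Define positive numbers $K$, $\tau$ and $R$ by
\[
K=\delta^{-k/m},\qquad \tau^2=(\delta+\rho)^2+2\sigma\rho,\qquad R^2=4K^2\tau^2+8\sigma^2(K^2-1).
\]
If $d(\wv)>R$, Lemma \ref{lem:pair} gives $\Prob(\Bc_{\wv})\leq K^{-m}=\delta^k$. So, except with probability at most $|\Cc|\delta^k\leq\delta^{(\upsilon-\zeta)k}$,
\begin{align}
d(\wv)\leq R\quad\text{for every $\wv\in\Cc$ such that $\Bc_{\wv}$ occurs}.\label{eq:union}
\end{align}
The entries of $\yv-A\xvt$ are i.i.d.\ centered Gaussian with standard deviation at most $\sigma+\delta$. Apply \eqref{eq:ds} with $t=2\sqrt m$, once with $j=n$ and once with $j=1$. Since $1\leq m\leq n$, we find that, except with probability at most $2\ex^{-2m}$,
\begin{align}
\|A\|\leq4\qquad\text{and}\qquad\|\yv-A\xvt\|\leq4\sqrt m\,(\sigma+\delta).\label{eq:norms}
\end{align}

Suppose that \eqref{eq:union} and \eqref{eq:norms} hold, and choose $\wv\in\Cc$ with $\|\wv-\xvh\|\leq\rho\sqrt m/16$. By the triangle inequality and the optimality of $\xvh$,
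\[
\|\yv-A\wv\|\leq\|\yv-A\xvh\|+\tfrac14\rho\sqrt m\leq\|\yv-A\xvt\|+\tfrac14\rho\sqrt m.
\]
Squaring and using \eqref{eq:norms} gives
\[
\|\yv-A\wv\|^2-\|\yv-A\xvt\|^2\leq m\big(2\rho(\sigma+\delta)+\rho^2\big)=m(\tau^2-\delta^2).
\]
Thus either $\wv=\xv$ or $\Bc_{\wv}$ occurs. In both cases $d(\wv)\leq R$, and so $d(\xvh)\leq R+\rho$. Finally, $K^2-1\leq2K^2\ln K$ and $\tau\leq\delta+\rho+\sqrt{2\sigma\rho}$, which with $K>1$ yield
\[
d(\xvh)\leq2K\tau+4\sigma K\sqrt{\ln K}+\rho\leq K\big(\sqrt{8\sigma\rho}+4\sigma\sqrt{\ln K}+2\delta+3\rho\big).
\]
Since $\ln K=\frac km\ln\frac1\delta$, this is \eqref{eq:main}.\qed

\section{Conclusions}\label{sec:conclusions}

We have derived the recovery guarantee of Peng, Jalali and Yuan from one pairwise comparison and one union bound. The proof shows where the ratio $k/m$ enters. A candidate whose error is of order $K(\tau+\sigma)$ competes with $\xvt$ with probability at most $K^{-m}$, and for small $\delta$ there are fewer than $\delta^{-k}$ candidates, so $K=\delta^{-k/m}$ is enough. Like the original theorem, the result concerns a fixed signal, Gaussian measurements and the exact solution of \eqref{eq:ls}. The projected gradient method that is also studied in \cite{pjy} is a separate matter, and we have not considered it.

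\end{document}
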